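# Can Neural Networks Solve Insideness with Noisy Pixels and Faulty Neurons?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ray-crossing test and the coloring algorithm decide which pixels of an $N\times N$ image lie inside a Jordan curve. Their neural implementations assume a perfect image and perfect neurons. We show that, at any fixed positive rate of pixel noise, both methods fall to chance on some curves as $N$ grows, as does every network that is monotone in the way coloring is. We then construct recurrent convolutional networks, with a constant number of Boolean neurons per pixel, that tolerate a sufficiently small constant rate $\varepsilon$ of both permanently corrupted pixels and neuron faults at every step. They work for every curve and from every initial state. With position-dependent biases, each pixel has error probability $O(\varepsilon)$ at every time after $36N$ steps, and both bounds are optimal up to constants. With shared biases, one network serves all image sizes: for any fixed $\delta>0$, it reaches error $O(\varepsilon^\gamma)$, for some $\gamma>0$, after $O(N^{1+\delta})$ steps.

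## 1 Introduction

Telling the inside of a contour from its outside is a basic visual routine (Ullman, 1984). Villalobos et al. (2020; 2021) showed that neural networks can perform it exactly. Their Ray Network counts crossings, and their recurrent Coloring Network floods the outside in $N^2$ steps with $O(1)$ neurons per pixel. Both are fragile. One false crossing reverses the labels along a ray, and one missing pixel or misfiring neuron can flood the interior.

We show that the fragility can be removed with the same order of neurons and asymptotically fewer steps. To our knowledge, no earlier network for insideness had a guarantee at a constant rate of either kind of noise.

The closest earlier work comes from two areas. Recovering labels from noisy crossings is $\mathbb Z_2$ synchronization on a grid. Abbe et al. (2018) solve it by a multiscale algorithm run on a reliable computer, and local decoders are known for the related topological codes (Balasubramanian et al., 2024; Lake, 2025). Our tools come from reliable computation. Replication and voting are due to von Neumann (1956), and their use in a hard-wired local hierarchy to Tsirelson (1978). Self-simulation is due to Gács (1986; 2001), who also used the rule of Toom (1980) to maintain its structure in two dimensions (Gács, 1989). We use the computation-table form of self-simulation of Durand et al. (2012).

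Our problem adds two difficulties. A corrupted pixel causes a fault at the same place in every step, which the usual hypothesis on space-time noise excludes. Also, with shared biases, a deterministic rule must quickly build its hierarchy in a finite square from an arbitrary state. We handle them by separating two circuits, neither of which has a clock. The first reads the image and passes labels down the hierarchy. The second uses feedback to compute the wiring of the first, and never reads the image.

## 2 Noisy Insideness

Pixels are indexed by $\{0,\dots,N-1\}^2$. The black pixels of $X\in\{0,1\}^{N\times N}$ form a *Jordan curve*: a cycle that avoids the border, in which each pixel shares a side with exactly two black pixels. The target $S(X)_p$ is $1$ outside and $0$ inside. Only white pixels are evaluated.

Let *cell* $p\in\mathbb Z^2$ be the unit square with corners $p+\{0,1\}^2$. Put $\sigma(p)=1$ if it lies inside the polygon traced by the curve, and $\sigma(p)=0$ otherwise. If cells $p,q$ share a side with endpoints $a,b$, then
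$$\sigma(p)\oplus\sigma(q)=X_aX_b=:\chi_X(p,q).\tag{1}$$
Summing (1) along a row gives the ray-crossing test, so $S(X)_p=1-\sigma(p)$ at white pixels. We set $\chi_X(p,p)=0$.

A *network* has a constant number of Boolean channels. One step applies a fixed number of $3\times3$ convolutional layers, with zero padding, to the previous state and the input. We use only constants and the ReLU neurons $[1-x]_+$ and $[x+y-1]_+$, which realize every Boolean local rule. Biases are *shared* if they are constant within each channel. They are *free* if they are arbitrary matrices, as the parametrization of Villalobos et al. (2020) allows. With free biases, each pixel can be assigned its own rule from a finite list.

**Definition 1.** A random set $B$ is *$\varepsilon$-bounded* if $\Pr[A\subseteq B]\le\varepsilon^{|A|}$ for every finite set $A$. A network runs under *$\varepsilon$-noise* if:

1. at every step it receives the same image $Y$, which differs from $X$ on an $\varepsilon$-bounded set of pixels;
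2. on an $\varepsilon$-bounded set of (neuron, step) pairs, the neuron's output is replaced by an arbitrary bit.

No independence is assumed, and an adversary may choose the replacement bits.

Consider first perfect neurons and independent pixel flips of rate $0<\varepsilon\le1/2$. Along a ray of length $k$ in an interior row, the products $Y_aY_b$ are independent, and each takes either value with probability at least $\varepsilon^2$. Their parity is therefore wrong with probability at least $\frac12-\frac12(1-2\varepsilon^2)^k$.

Coloring fails for a more general reason. Call a map *monotone* if blackening pixels never changes an output from inside to outside. The Coloring Network is monotone after any number of steps.

**Theorem 1.** *Let $N>10$, and flip pixels independently at rate $0<\varepsilon\le1/2$. For every monotone map there is a Jordan curve on which the expected fraction of wrong labels in $[4,N-5]^2$ is at least*
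$$\frac12-\frac1{4\sqrt{\varepsilon(N-10)}}.$$

*Proof.* Let $X$ be the boundary of $[1,N-2]^2$. For $5\le i\le N-6$, form $X^i$ by adding the boundary of $[3,N-4]^2$, deleting $(i,1)$ and $(i,3)$, and adding $(i\pm1,2)$. This is a C-shaped Jordan curve. The square $[4,N-5]^2$ is inside $X$ and outside $X^i$.

Let $\mu$ be the law of the noisy version of $X$, and $\mu_i$ that of $X$ with only $(i,1)$ deleted. Under $\mu$, the ratios $\mu_i/\mu$ are independent, with mean $1$ and variance at most $1/\varepsilon$. So the average of the $\mu_i$ is within total variation distance $\theta=1/(2\sqrt{\varepsilon(N-10)})$ of $\mu$.

The noisy version of $X^i$ stochastically dominates $\mu_i$. By monotonicity, for each pixel of the square, its error on $X$ plus its average error on the $X^i$ is at least $1-\theta$. Averaging over pixels finishes the proof. □

## 3 The Voting Neural Network

Equation (1) carries a label along any path, and majority commutes with negation. We can therefore carry labels through any circuit of majority gates. We choose a circuit that corrects errors at every scale.

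### 3.1 The Voting Algorithm

**Definition 2.** A *majority grid* has $\kappa$ *units* in each cell of $\mathbb Z^2$, one of which is the cell's *label*. Each unit has three *sources*, counted with multiplicity, among the $5\kappa$ units of its own and the four adjacent cells. A unit with three equal sources *copies*.

Fix $f\ge1$ and put $n=6f+1$. The *refinement* of a majority grid replaces each cell by a $Q\times Q$ block. Each old unit is represented by $n$ units of its block, called its *replicas*. There are three kinds of circuit.

1. **Buses.** Each replica feeds a tree of copying units that reaches the formulas of its own and the four adjacent blocks.
2. **Private formulas.** Each replica of $u$ is the output of its own formula. For each of the $5\kappa$ possible sources of $u$, the formula takes the majority of that source's $n$ buses. It selects the three results that belong to the sources of $u$ and takes their majority. Selection is done by *switches*, each of which copies one of two fixed units.
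3. **The label circuit.** One more formula takes the majority of the buses of the old label. A copying tree of depth at most $2Q$ passes the result to all labels of the block. We root this tree away from the corner cell $(0,0)$ of the block, so that the label there copies from an adjacent cell.

Majority of $n$ bits is monotone and self-dual, so it has a formula of three-input majorities (Post, 1941). Unused units copy themselves.

Apart from the label tree, the number of gates per block is independent of $Q$, and we may assume fan-out at most two. Place the gates in distinct columns of a fixed square in the block, and give each wire its own row of that square. A wire is a chain of copying units that runs vertically to its row, then horizontally, then vertically. The number of wires meeting a cell is bounded independently of $f$ and $\kappa$. Hence an absolute constant $\kappa$ suffices for both grids.

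There is then a constant $K=K(f)\ge4$ such that the layout fits whenever $Q\ge K$. A path from a replica through its bus to another replica has length at most $Q+K$, and a path to the root of the label tree has length at most $K$. *Only the switch settings depend on the old grid.*

Now let $G_J,\dots,G_0$ be majority grids, where $G_j$ refines $G_{j+1}$ with block size $Q_j$. Choose integers $U_j\ge Q_j+K$, and put $T_0=1$ and $T_{j+1}=U_jT_j$.

The algorithm runs only $G_0$. A unit in cell $p$ reads the previous value of each source, adds $\chi_Y(p,q)$ modulo $2$ if that source lies in cell $q$, and takes the majority. Units off the image have value $0$. The output at $p$ is the negation of its label.

**Definition 3.** A level-$0$ unit in cell $p$ is *right* at time $t$ if its value is $\sigma(p)$. A level-$(j+1)$ unit is *right* at $t$ if all but $f$ of its replicas are right throughout $[t-T_{j+1},t]$. A level-$j$ unit *fails* at $t$ if it is not right at $t$ although two of its sources are right throughout $[t-T_j,t]$. Otherwise it *works*.

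Values in the image at negative times may be assigned arbitrarily. At every level, units whose cell is disjoint from the image are always right.

**Lemma 1.**

*(a) A level-$(j+1)$ unit $u$ works at $t$ if at most $f$ units of its private formulas and the buses feeding them fail during $[t-2T_{j+1},t]$.*

*(b) Suppose that, throughout $[t-4T_{j+1},t]$, the label of a level-$(j+1)$ cell is right and all non-switch units of its block work. Then all labels of the block are right throughout $[t-4T_j,t]$.*

*Proof.* Consider an acyclic majority circuit whose units work throughout $[a,b]$. Suppose some of its inputs are right throughout $[a,b]$, and that setting these inputs to $0$ forces a unit of depth $d$ to be $0$. Then two of that unit's sources are also forced. By induction on $d$, the unit is right throughout $[a+dT_j,b]$.

For (a), suppose two sources of $u$ are right throughout $[t-T_{j+1},t]$. For each of them, all but $2f$ replicas are right throughout $[t-2T_{j+1},t]$. Discarding those whose bus to $u$ contains a failing unit leaves at least $3f+1$, a majority. These force the output of every private formula with no failing unit. The depth is at most $U_j$, so all but $f$ replicas of $u$ are right throughout $[t-T_{j+1},t]$.

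For (b), the same observation shows that the root of the label tree is right at each time in $[t-3T_{j+1},t]$. The tree adds a delay of at most $2Q_jT_j\le2T_{j+1}$, and $T_{j+1}\ge4T_j$. □

### 3.2 Voting Network

The algorithm is a Boolean local rule once the sources in $G_0$ are stored in free biases. It remains to bound its failures.

A level-$j$ *site* $(p,z)\in\mathbb Z^3$ stands for cell $p$ during the times $t$ with $\lfloor t/T_j\rfloor=z$. Each level-$(j+1)$ site is a box of $Q_j\times Q_j\times U_j$ level-$j$ sites. Its *window* is the union of the $13^3$ boxes within $\ell_\infty$ distance $6$. For a threshold $s\ge2\cdot13^3$, let $\mathcal R(B)$ be the set of sites whose window contains more than $s$ points of $B$. For sets of cells, define $\mathcal R$ in the same way without the time coordinate.

**Lemma 2.** *If $B$ is $\eta$-bounded and windows have size $w\le1/\eta$, then $\mathcal R(B)$ is $(w\eta)^2$-bounded.*

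*Proof.* Among any $a$ sites, at least $a/13^3$ are congruent modulo $13$ and so have disjoint windows. A union bound over $s+1$ points in each of these gives $(w\eta)^{(s+1)a/13^3}\le(w\eta)^{2a}$. □

Let $A_0$ be the set of cells with a corrupted corner. Let $D_0$ be the set of sites $(p,t)$ such that a neuron used to update $p$ in step $t$ is faulty. For a constant $k$, each element of these sets has at most $k$ possible causes, and each cause affects at most $k$ elements. Any $a$ elements include $a/k^2$ with disjoint sets of possible causes. Both sets are therefore $\eta_0$-bounded, with $\eta_0=(k\varepsilon)^{1/k^2}$.

Put $A_{j+1}=\mathcal R(A_j)$ and $D_{j+1}=\mathcal R(D_j)$, and choose
$$s=2\cdot13^3,\qquad f=2\kappa s,\qquad Q_j=K(j+1)^2,\qquad U_j=Q_j+K.$$
The window sizes satisfy $\sum_j2^{-j}\log w_j<\infty$. For small $\varepsilon$, Lemma 2 shows that $A_j$ and $D_j$ are $(C\eta_0)^{2^j}$-bounded for a constant $C$. Induction with Lemma 1(a) gives the following, for $t\ge3T_j$:
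$$\text{a level-}j\text{ unit in cell }p\text{ works at }t\text{ unless }p\in A_j\text{ or }(p,\lfloor t/T_j\rfloor)\in D_j.\tag{2}$$

Let $L_j=Q_0\cdots Q_{j-1}$, so that $T_j/L_j\le\prod_{i\ge1}(1+i^{-2})<4$. Take the largest $J$ with $L_J\le N$. In $G_J$, let every unit copy the label of the cell to its left.

Fix a pixel and a time $t\ge36N$. The label of the pixel's level-$J$ ancestor is joined to a cell off the image by at most $2N/L_J\le2Q_J$ copying units. It is right throughout $[t-4T_J,t]$ if these work from time $t-(4+2N/L_J)T_J\ge3T_J$ until $t$. Lemma 1(b) then passes correctness down the levels. By (2), the pixel's label is right unless, for some $j\le J$, one of $(j+2)^{O(1)}$ specified cells or sites lies in $A_j$ or $D_j$.

For a large constant $j_0$, the levels $j\ge j_0$ contribute probability $O(\varepsilon)$, by the doubly exponential bound. At lower levels, the event requires a corrupted pixel or a fault in a fixed set of constant size, which also has probability $O(\varepsilon)$. We have proved:

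**Theorem 2.** *There are constants $\varepsilon_0,C>0$ and a network with free biases, in which only the biases depend on $N$, with the following property. For every Jordan curve, every initial state and every $\varepsilon$-noise with $\varepsilon\le\varepsilon_0$, each white pixel is mislabeled at each time $t\ge36N$ with probability at most $C\varepsilon$.*

Both bounds are optimal up to constants. The output neuron may itself be faulty with probability $\varepsilon$. The curves $X$ and $X^i$ in Theorem 1 agree on $[4,N-5]^2$, so a network with bounded kernels needs $\Omega(N)$ steps to distinguish them at the center.

## 4 The Self-Wiring Neural Network

The Voting Network is told the role of each pixel. We now let the network compute these roles, using the same faulty neurons.

### 4.1 The Self-Wiring Algorithm

We define a cellular automaton $F$ on $\mathbb Z^2$ with a $3\times3$ neighborhood. It is given the *signs* of the cells in that neighborhood, that is, whether $x\ge0$ and whether $y\ge0$. Its parameters are $s$, $f$ and a large power of two $Q$. A state consists of an *address* in $\mathbb Z_Q^2$ and a constant number of *work bits*.

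**Addresses.** The correct address of $p$ is $p\bmod Q$. Cells with $x\in\{-1,0\}$ recognize this from the signs and set their $x$-address directly. A cell with $x>0$ takes the bitwise majority of three values: its own $x$-address, and those of $(x-1,y)$ and $(x-1,y+1)$, each increased by one. Cells with $x<-1$ use the mirror rule. The $y$-address is updated in the same way with the coordinates exchanged.

The work bits are updated according to the cell's address. When addresses are correct, they implement the following circuit in every $Q\times Q$ block.

**Processors.** A processor is a square of side $\tau=\lfloor\sqrt Q\rfloor$ that holds the computation table of a fixed universal Turing machine. At each step, its top row is rewritten from fixed text and input wires, and each other row is recomputed from the row above. Its output thus depends only on its input $\tau$ steps earlier.

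**Stages.** Let $c_0$ be the absolute constant specified below. A block has $2c_0s+2$ stages of $2c_0s+1$ processors each. Every such processor outputs a state of $F$, with a separate copy for each reader.

- A first-stage processor reads the last stage and the signs of each of the nine blocks in its neighborhood. It takes a bitwise majority for each block and applies $F$.
- A later processor outputs the bitwise majority of the preceding stage.

The *decoded state* of a block is the bitwise majority of the first copies output by its last stage.

**Switches.** Each state of $F$ prescribes sources for $\kappa$ units. For non-switch units, they are read from the address, using the layout of Section 3.1. For a switch, the setting is read from a work bit. Each switch has its own processor, which reads the block's last stage and takes the majority. It finds the sources that this state prescribes for the units one level up, and sends the resulting setting to the switch.

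**Wires.** Place the processors along the diagonal, with their terminals in distinct columns. The switches already occupy distinct columns. There are $O(\log Q)$ wires per block. Give each its own row and route it as in Section 3.1. Pad its length to exactly $6Q$ by running back and forth along that row in the receiving block, with one step in place if parity requires it. Each pass uses a separate work bit.

Count a wire as part of the processor it enters, or, for a switch wire, the processor it leaves. Each cell then belongs to at most $c_0$ processors, for an absolute constant $c_0$. The total delay through the stages is
$$U=(2c_0s+2)(6Q+\tau).$$

The definition of $F$ refers to $F$, and we resolve this in the standard way. Given a program text and $Q$, the role of each address can be computed in time polynomial in $\log Q$. Updating a cell requires only one local step of the universal machine, or one symbol of its initial row. By Kleene's recursion theorem, there is a program that performs this update using its own text. It runs in time polynomial in $\log Q$, so for large $Q$ every processor finishes within $\tau$ steps.

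Given any sequence of configurations $\xi(\cdot,z)$, let $\xi'(P,z)$ be the decoded state of block $P$. Call $(p,z)$ *bad* if $\xi(p,z)$ violates $F$ or has an incorrect address.

**Lemma 3.** *Suppose that all bad sites in the $5\times5$ blocks around $P$ during $[z-2U-1,z]$ lie in a set of at most $s$ cells.*

*(a) The state $\xi'(P,z)$ is obtained from $\xi'(\cdot,z-U)$ by the rule $F$.*

*(b) Apart from at most $c_0s$ switches, determined by that set, each switch of $P$ has at time $z$ the setting prescribed by $\xi'(P,z-d)$, where $d\le U$ is a fixed delay.*

*Proof.* At most $c_0s$ processors meet the set. Call them spoiled. Call a stage *clean* if all but $c_0s$ of its processors output one common state in all their copies.

Each block has two consecutive stages with no spoiled processor. Every processor in the first sends identical copies, so all processors in the second obtain the same majority. Every later stage is clean with that value. Hence the last stage of $P$ is clean at times $z$ and $z-d$, and those of the nine blocks around $P$ are clean at time $z-U$.

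It follows that every unspoiled first-stage processor of $P$ applies $F$ to the decoded states, and the later stages preserve the result. A block has the same signs as its cells, which gives (a). Every unspoiled switch processor also reads the decoded state, which gives (b). □

### 4.2 Self-Wiring Network

Incorrect addresses occur in patches, so we need a wider class of random sets. A *ball* is an $\ell_\infty$ ball in $\mathbb Z^3$ of integer radius at least $1$.

**Definition 4.** A random finite set is *$\eta$-tame* if it is covered by a random finite family $\mathcal C$ of balls such that, for every family $\mathcal D$ of total radius $r$, we have $\Pr[\mathcal D\subseteq\mathcal C]\le\eta^r$.

A finite $\eta$-bounded set is $\eta$-tame. For small $\eta$, a given site lies in an $\eta$-tame set with probability at most $\sum_r(2r+1)^3\eta^r=O(\eta)$. The next lemma is proved in Appendix A.

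**Lemma 4.** *There are absolute constants $c_1,C_1>0$ such that the following hold for all $\eta$ small enough in terms of $s,Q,U$.*

*(a) Let $\Delta=\{\|p\|_1\le R\}\times[z_0,z_1]$ with $R\ge1$, and let $B\subseteq\Delta$ be $\eta$-tame. There is an $\eta^{c_1}$-tame set $E\subseteq\Delta$ that contains, from time $z_0+C_1R$ on, both $B$ and all bad sites in $\Delta$ of every sequence that obeys $F$ on $\Delta\setminus B$ after time $z_0$.*

*(b) If $U\ge Q\ge s$ and $E$ is $\eta$-tame, then $\mathcal R(E)$ is $\eta^{s^{1/3}/200}$-tame.*

**Parameters.** Fix $\delta>0$. Choose $s\ge2\cdot13^3$ with $c_1s^{1/3}\ge400$, and put $f=(2\kappa+c_0)s$. Choose $Q\ge\max(s,K)$ so large that $F$ exists and $U\le Q^{1+\delta}$. Use $Q_j=Q$ and $T_j=U^j$ at every level.

For the analysis, let $J$ be least with $Q^J\ge N$. Put $R_J=1$ and $R_j=Q(R_{j+1}+14)$. Then $R_j=O(Q^{J-j})$, so $R_0+1<kN$ for an integer $k$ independent of $N$.

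**The network.** Fold $[-kN,kN)^2$ onto the image like an accordion, in both directions. Each pixel hosts $4k^2$ cells of $F$. Signs are determined by the sheet, and the folds are detected by reading a constant channel through the zero padding. Cells on the outer edge may behave arbitrarily. On the sheet $[0,N)^2$, the network also runs the Voting Algorithm, with the sources prescribed by the previous state of $F$. This is a single Boolean local rule, independent of position and of $N$.

Let $G_J$ be the refinement of any majority grid, and let $G_{J-1},\dots,G_0$ be its successive refinements. We call their sources *nominal*, and Definition 3 refers to them. A non-switch unit is prescribed its nominal sources whenever its cell has the correct address.

**Errors in the wiring.** Fix a time $t^*$. Let $\xi^0(p,t)$ be the state of $F$, and let $\xi^{j+1}(\cdot,t)$ be the decoding of $\xi^j(\cdot,t)$. Define
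$$z_0=0,\qquad z_{j+1}=\lceil(z_j+C_1R_j)/U\rceil+7,\qquad \Delta_j=\{\|p\|_1\le R_j\}\times[z_j,t^*/U^j].$$
Up to time $t^*$, the window of a site of $\Delta_{j+1}$ lies in $\Delta_j$, after time $z_j+C_1R_j$.

Define $A_j$ and $D_0$ as in Section 3.2, and let $B_0$ consist of the sites of $\Delta_0$ that fold onto $D_0$. Given $B_j$, take $E_j$ from Lemma 4(a), and put $B_{j+1}=\mathcal R(E_j)\cap\Delta_{j+1}$. The set $B_0$ is $\varepsilon^{\Omega(1)}$-bounded. By Lemmas 2 and 4 and the choice of $s$, there is $\gamma>0$ such that, for small $\varepsilon$ and all $p,z,j$,
$$\Pr[p\in A_j]+\Pr[(p,z)\in E_j]=O(\varepsilon^{\gamma2^j}).\tag{3}$$

For each $0\le r<U^j$, the sequence $z\mapsto\xi^j(\cdot,zU^j+r)$ obeys $F$ on $\Delta_j\setminus B_j$ after time $z_j$. This is immediate for $j=0$. If it holds for $j$, then $E_j$ contains the bad sites of all these sequences from time $z_j+C_1R_j$ on, and Lemma 3(a) gives it for $j+1$. Here and below, only times $t\le t^*$ are considered.

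**Lemma 5.** *Let $u$ be a level-$j$ unit in a cell $p\notin A_j$, and let $t\ge1$ satisfy $(p,\lfloor t/U^j\rfloor)\in\Delta_j\setminus B_j$. If $\xi^j(p,\cdot)$ prescribes the nominal sources of $u$ throughout $[t-4U^j,t]$, then $u$ works at $t$.*

*Proof.* For $j=0$, this follows from (1). Let $u$ have level $j+1$. Its planar window contains at most $s$ cells of $A_j$, and at most $s$ cells have a site of $E_j$ in its space-time window. Discard the at most $2\kappa s$ units in these cells. Also discard the at most $c_0s$ switches that Lemma 3(b) associates with the second set of cells.

Every remaining unit of the private formulas of $u$ and their buses has its nominal sources throughout $[t-3U^{j+1},t]$. For a non-switch unit, this is because its address is correct. For a switch, it follows from Lemma 3(b) and the hypothesis on $u$, since the delay is at most $U^{j+1}$. These applications of Lemma 3 use only times in $[t-6U^{j+1},t]$, which the window covers.

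By induction, all remaining units work throughout $[t-2U^{j+1},t]$. At most $f$ units were discarded, so Lemma 1(a) applies. □

Since $U\ge2Q$, the recursion for $z_j$ gives
$$(z_j+C_1R_j)U^j=O(U^J)=O(N^{1+\delta})\qquad\text{for all }j\le J.$$
Suppose that $t^*$ exceeds all these times by $10U^J$, and fix a pixel.

The image lies within the level-$J$ cell $(0,0)$. Its label is not a switch, and it copies from an adjacent cell, which is always right. So this label is right whenever it works. Lemma 1(b) passes correctness down to the pixel, provided that the non-switch units in the blocks of its ancestors work. By Lemma 5, all these units work at the required times unless, for some $j$, one of a constant number of specified cells or sites lies in $A_j$ or $E_j$. Summing (3) over $j$ proves:

**Theorem 3.** *For every $\delta>0$ there are constants $\varepsilon_0,\gamma,C>0$ and a single network with shared biases, independent of $N$, with the following property. For every $N$, every Jordan curve, every initial state and every $\varepsilon$-noise with $\varepsilon\le\varepsilon_0$, each white pixel is mislabeled at each time $t\ge CN^{1+\delta}$ with probability at most $C\varepsilon^\gamma$.*

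## 5 Conclusion

Insideness can be solved with a constant number of unreliable Boolean neurons per pixel, from an image with a small constant rate of corrupted pixels, in asymptotically fewer steps than coloring uses without noise. No monotone network can do so. The constructions use the curve only through (1), so they also solve $\mathbb Z_2$ synchronization on a square grid with known boundary values, under the same noise assumptions.

The weights are set by hand, the constants are large, and the tolerated noise rates are very small. We have not determined whether shared biases allow $O(N)$ steps.

## A Details for the Proof of Lemma 4

### A.1 A Covering Step

Suppose that each point of a random finite set is the center of a *marked* ball. Suppose also that any disjoint balls of total radius $r$ are all marked with probability at most $\theta^r$. Then the set is $\theta^{1/3}$-tame.

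Indeed, choose one marked ball for each point, and select disjoint balls greedily in order of decreasing radius. Tripling their radii gives a cover. A specified family can belong to this cover only if its untripled balls are disjoint and marked.

### A.2 Proof of Part (a)

We use the combinatorial form of Toom's stability theorem (Toom, 1980; Berman & Simon, 1988; the Explanation Tree Theorem in Gács, 1995).

> Let $\Phi\subset\mathbb Z^3$ be finite. Let $e:\mathbb Z^3\to\{0,1\}$ vanish before the first time in $\Phi$, equal $1$ on $\Phi$, and elsewhere satisfy
> $$e(a,b,z)=\operatorname{Maj}\big(e(a,b,z-1),\,e(a-1,b,z-1),\,e(a,b-1,z-1)\big).$$
> Then every site with $e=1$ lies in a finite set $T$, connected by steps of $\ell_\infty$ length $1$, with $|T\cap\Phi|\ge|T|/4$.

A ball of radius $r$ can be filled with ones by $O(r)$ points of $\Phi$. To see this, place the points $(a,0,0)$ and $(0,a,0)$ with $|a|\le6r$. Their nonnegative halves persist until time $6r$. By induction, $e(a,b,z)=1$ whenever $a,b\ge0$ and $a+b\le z\le6r$. This region includes $[0,2r]^2\times[4r,6r]$.

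Consider one address coordinate in one of its two half-planes. Outside $B$, it can be wrong only if two of its three predecessors were wrong, and predecessors never have larger $\ell_1$ norm. An integer change of coordinates, which distorts distances by a factor of at most two, turns these predecessors into those of $e$. There are four such processes.

Replace each ball in the cover of $B$ by filling points for all four processes, and call the union $\Phi_1$. Do the same for a ball of radius $R$ centered at $(0,0,z_0)$. This gives a set $\Phi_0$ of $O(R)$ points, all earlier than $z_0$. Run the four processes with $\Phi=\Phi_0\cup\Phi_1$. They equal $1$ on $B$ and on the initial layer of $\Delta$, so by monotonicity they dominate the address errors of every sequence in the statement. Let $E$ be the set of sites of $\Delta$, from time $z_0+C_1R$ on, at which one of them equals $1$.

We first show that $\Phi_1$ is bounded. A ball of radius $r$ contributes at most $Cr$ points, and a given point can be contributed by at most $Cr$ balls of radius $r$, for an absolute constant $C$. Producing a set $A$ therefore requires balls of total radius at least $|A|/C$. Summing over families of balls that each contribute to $A$ gives
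$$\Pr[A\subseteq\Phi_1]\le\eta^{|A|/(2C)}\exp\Big(|A|\sum_{r\ge1}Cr\,\eta^{r/2}\Big)\le\theta^{|A|},\qquad\theta=2\eta^{1/(2C)}.$$

Each $u\in E$ lies in a set $T$, connected by steps of length at most $2$, with $|T\cap\Phi|\ge|T|/4$. If $T$ meets $\Phi_0$, then $|T|\ge C_1R/2\ge8|\Phi_0|$ for a large absolute constant $C_1$. In either case, $|T\cap\Phi_1|\ge|T|/8$.

Mark the ball of radius $2m$ around $u$ if there is such a set $T\ni u$ of size $m$. The ball contains $T$. There are $2^{O(m)}$ choices for $T$ and a subset of it, and disjoint balls involve disjoint subsets of $\Phi_1$. Disjoint balls of total radius $r$ are therefore all marked with probability at most $(C'\theta^{1/8})^{r/2}$, with $C'$ absolute. The covering step proves (a). □

### A.3 Proof of Part (b)

Let $u\in\mathcal R(E)$. Choose $s+1$ points of $E$ in its window and a covering ball for each. Let $w$ be the total radius of the distinct balls chosen. Comparing volumes gives $s\le27w^3$. The centers lie in boxes within distance
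$$\rho=6+\lceil w/Q\rceil\le22s^{-1/3}w$$
of $u$.

Put $M=s^{1/3}/22$. Mark a ball of radius $\rho$ at the coarser level if its boxes contain the centers of some at most $s+1$ covering balls whose total radius is at least $M\rho$. We have just shown that every point of $\mathcal R(E)$ is the center of a marked ball.

For a fixed coarse ball, the sum of $\eta^w$ over all possible witnessing families is at most
$$\eta^{M\rho/2}\Big(1+(3\rho)^3Q^2U\sum_{r\ge1}\eta^{r/2}\Big)^{s+1}\le\eta^{M\rho/3}.$$
The last inequality holds for all $\rho\ge1$ once $\eta$ is small enough in terms of $s,Q,U$. Disjoint coarse balls have disjoint witnessing families, so these bounds multiply. By the covering step, $\mathcal R(E)$ is $\eta^{M/9}$-tame, and $M/9\ge s^{1/3}/200$. □
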